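# Nadaraya–Watson estimation and a sharp sampling threshold for processes reflected at hidden Brownian barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diffusion with bounded Lipschitz drift and constant volatility $\sigma$, reflected in a band of fixed, possibly infinite, width. The band moves with bounded drift, constant volatility $c$ and correlation $\rho\in(-1,1)$ with the driving noise. Only the state is observed. Take $n$ equally spaced observations on a fixed time interval, let $c=c_n$ be bounded, and let the initial position of the band have a bounded density. We prove that the net regulator can be estimated consistently if and only if $n^{\kappa}|c_n-\sigma|\to\infty$. Here $\kappa=\frac12-\frac{\pi}{4\arccos((\rho-1)/2)}$, which equals $1/8$ for independent noises. For an ergodic state and fixed $c\ne\sigma$, we construct a Nadaraya–Watson estimator that uses neither the barriers nor the regulators. Under high-frequency sampling it has the same normal limit as the estimator that observes the regulators. For $c=\sigma$ the drift is not identifiable.

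**Keywords:** Reflected stochastic processes; Hidden barriers; Nadaraya–Watson estimator; Burke's theorem; Cone points

## 1. Introduction

On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$, let $W$ and $B$ be standard Brownian motions with constant correlation $\rho\in(-1,1)$. We consider the reflected equation

$$
\begin{cases}
dX_t=b(X_t)\,dt+\sigma\,dW_t+dL_t-dR_t,\qquad l_t\le X_t\le l_t+w,\\
dl_t=c\,(a_t\,dt+dB_t),
\end{cases}\tag{1}
$$

where $\sigma>0$, $c\ge0$ and $w\in(0,\infty]$. The regulators $L$ and $R$ are continuous and nondecreasing, and they start at $0$. They increase only when $X=l$ and $X=l+w$, respectively. We call such times *contacts*. The one-sided model is $w=\infty$, $R=0$. The data are $X_{t_k}$, where $t_k=k\Delta$ and $0\le k\le n$.

For $c=0$, (1) is the model of Han and Zhang [9]. Their Nadaraya–Watson (N-W) estimator smooths the increments of $X-L+R$, so the regulators must be observed. The same holds for the likelihood estimator in [1]. With fixed barriers the regulators can be dispensed with [8, 11], and unknown fixed boundaries can be estimated [3, 18]. These methods use the fact that a fixed barrier is always met at the same place. A band that moves like a Brownian motion gives no such clue. Examples are an exchange rate held in an undisclosed moving target zone, and the departures from a queue whose arrivals are not recorded.

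Classical results show that reflection can be invisible. By the Brownian version of Burke's theorem [10, 13], the output of a stationary Brownian queue with equal variances is a Brownian motion. Pitman's theorem [14] and the theorem of Soucaliuc, Tóth and Werner [16] express the same symmetry. Burdzy and Nualart [2] studied the local times of a Brownian motion reflected on another one. Émery and Perkins [5] studied the filtration of a Brownian motion plus its own local time. We know of no earlier result that determines when reflection on a hidden Brownian barrier can be recovered from a discrete sample.

We answer this question for (1). The deciding quantity is an *effective step*, which is $\Delta\,(\sigma/|c-\sigma|)^{8}$ when $\rho=0$ and $c$ is near $\sigma$. On a fixed time interval, and for a random initial band, the net regulator is recoverable exactly when the effective step tends to zero. In the ergodic case, a censored N-W estimator is asymptotically normal under the sampling condition of [9], imposed on the effective step. Hiding the band and the regulators does not increase its asymptotic variance.

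The exponent is half the dimension of a set of Brownian cone points [6]. The proofs borrow three ideas: time reversal from the proof of Burke's theorem, the harmonic function of Varadhan and Williams [19], and quadratic statistics and two-replica second moments from the theory of disordered pinning (see [7]).

Section 2 defines the estimators and states the results. Section 3 contains the proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Main Results

### 2.1. Notation and Assumptions

Write $T=n\Delta$ and $A=L-R$. Define

$$
\theta=\arccos\frac{\rho-1}{2},\qquad \kappa=\frac12-\frac{\pi}{4\theta}\in\Big(0,\frac14\Big),\qquad
\Delta_*=\frac{\Delta}{\min(1,|c/\sigma-1|)^{1/\kappa}},
$$

with $\Delta_*=\infty$ if $c=\sigma$. We use the following conditions.

**i.** The drift $b$ is bounded and Lipschitz, and $a$ is progressively measurable and bounded. The volatility $c=c_n$ may depend on $n$ and is bounded. The quantities $\sigma,\rho,w,b$ and the bound on $a$ do not depend on $n$.

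**ii.** A sequence $\bar\Delta\ge\Delta_*$ with $\bar\Delta\to0$ is given.

**iii.** $K$ is a Lipschitz probability density supported in $[-1,1]$, and $K_h=K(\cdot/h)/h$.

**iv.** There is a density $\nu$, continuous and positive at the point $x$, such that $T^{-1}\int_0^Tf(X_t)\,dt\to\int f\nu$ in probability for all continuous, compactly supported $f$. Moreover, either $\inf_n c_n>0$, or $c=0$ and $x$ is interior to a nonrandom band.

**v.** $Th\to\infty$, $Th^3\to0$, and $Th^{-1}\bar\Delta^{1-\eta_0}\to0$ for some $\eta_0\in(0,1)$.

When $\bar\Delta=\Delta$, condition v is the condition for asymptotic normality in [9]. The estimators are built in three steps.

*Step 1: a test on one window.* Let $\lambda=\log(1/\bar\Delta)$. Let $m=4^J$ be the least power of $4$ for which $s:=m\Delta\ge\lambda\bar\Delta$. On a window $[t,t+s]$, read the data backwards:

$$y_j=\frac{X_{t+s-j\Delta}-X_{t+s}}{\sigma\sqrt\Delta},\qquad 0\le j\le m .$$

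Put $\mu_0=\sqrt{(1-\rho)/2}$ and $\gamma_0=\sqrt{(1+\rho)/2}$. With $G$ an auxiliary standard Brownian motion and $y$ held fixed, define

$$
\psi_k(y)=P\big(\mu_0(y_j-y_k)+\gamma_0(G_j-G_k)\ge-2\ \text{ for all }0\le j\le k\big),
$$

$$
S(y)=\sum_{k<m}\psi_k(y)(y_{k+1}-y_k),\qquad V(y)=\sum_{k<m}\psi_k(y)^2,
$$

$$
Q(y)=\sum_{\ell\in\{2,4,\dots,2^J\}}\ell^{-1/2}Q_\ell,\qquad Q_\ell=\sum_{0\le i<m/\ell}\big[(y_{(i+1)\ell}-y_{i\ell})^2-\ell\big].
$$

The window *fires* if at least one of the following holds, for either choice of sign:

$$|Q(y)|>J^{3/4}\sqrt m,\qquad |S(\pm y)|>m^{\kappa}\log\lambda,\qquad V(\pm y)>m^{2\kappa}\log\lambda .$$

*Step 2: alarms.* Let $q=\lceil 9\lambda/\log\log\lambda\rceil$ and $\tau=2qs$. The block $I_i=[i\tau,(i+1)\tau)$ consists of $2q$ windows. It raises an *alarm* if all its $q$ even-numbered windows fire.

*Step 3: censoring.* Let $M=\lceil1/(\lambda\tau)\rceil$. For $t\in I_i$, put $H_t=1$ if one of the $M$ preceding blocks raised an alarm, and $H_t=0$ otherwise.

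The estimators of the net regulator and of the drift are

$$
\hat A_{t_k}=\sum_{j<k}H_{t_j}(X_{t_{j+1}}-X_{t_j}),\qquad
\hat b_n(x)=\frac{\sum_{k<n}(1-H_{t_k})K_h(X_{t_k}-x)(X_{t_{k+1}}-X_{t_k})}{\Delta\sum_{k<n}(1-H_{t_k})K_h(X_{t_k}-x)} .
$$

Apart from the data and the kernel, they use only $\sigma$, $\rho$ and $\bar\Delta$.

### 2.2. Asymptotic behavior of the estimators

The threshold for recovering the regulator is as follows.

**Theorem 1.** *Assume condition i, fix $T$, and let $\Delta=T/n$.*

*a. Under condition ii, $\mathbb E\max_{t_k\le T}|\hat A_{t_k}-A_{t_k}|=O(\lambda^{-1/8})$. In particular, $A$ can be estimated consistently if $n^\kappa|c_n-\sigma|\to\infty$.*

*b. Let $X_0$ be a constant and let $l_0$ have a bounded density, neither depending on $n$. Suppose $n^\kappa|c_n-\sigma|$ is bounded along a subsequence. Along it, the law of the sample is contiguous with respect to the law of $(X_0+\sigma W_{t_k})_{k\le n}$, and no functions $\tilde A_n$ of the sample satisfy $\tilde A_n-A_T\to0$ in probability.*

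In part b, $\tilde A_n$ may use complete knowledge of the law of the model. The asymptotic distribution of the drift estimator is as follows.

**Theorem 2.** *Under conditions i–v,*

$$\sqrt{Th}\,\big(\hat b_n(x)-b(x)\big)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \frac{\sigma^2\int K^2}{\nu(x)}\Big).$$

*The uncensored N-W estimator based on the increments of $X-L+R$ has the same limit.*

The factor $\int K^2$ is missing from the variance printed in [9].

**Remark 1.** For fixed $c\neq\sigma$, one may take $\bar\Delta=\Delta$ and use only $Q$ in Step 1. Theorems 1a and 2 remain valid, because only Case 1 of Lemma 6 below is then needed. The estimators then require no knowledge of $c,\rho,w$ or $a$.

### 2.3. Continuous observations and equal volatilities

**Corollary 3.** *Assume condition i with fixed $c$. If $c\ne\sigma$, then $(L,R)$ is almost surely given by a measurable function of the path of $X$, and this function depends only on $\sigma$. If $c=\sigma$ and the initial condition is as in Theorem 1b, then $A_T$ is not a measurable function of $(X_t)_{t\le T}$.*

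Thus, for $c\ne\sigma$, the continuous-type estimator of [9] can be computed from $X$ alone. The next statement shows that $c=\sigma$ must be excluded from Theorem 2. It is a form of Burke's theorem, and we include the short proof.

**Proposition 4.** *Let $c=\sigma$, let $b_0$ be bounded and Lipschitz, and let $k\in\mathbb R$, with $k<0$ if $w=\infty$. Take $b=b_0+k$ and $a_t=b_0(X_t)/\sigma$. Let $X_0-l_0$ be independent of $X_0$, with density proportional to $\exp\{kz/(\sigma^2(1-\rho))\}$ on $[0,w]$. Then, for every such $k$, $X$ has the law of the unreflected diffusion $dX=b_0(X)\,dt+\sigma\,dW$.*

With $b_0=-\tanh$, all these models satisfy conditions i and iv. No estimator of $b(x)$ is consistent for two of them.

## 3. Proofs of the Main Results

By scaling we take $\sigma=1$. Constants $C$ may change from line to line and do not depend on $n$. We first rewrite the model. Put

$$
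v=\sqrt{1-2\rho c+c^2},\qquad \mu=\frac{1-\rho c}{v},\qquad \gamma=\frac{c\sqrt{1-\rho^2}}{v},\qquad \delta=2\mu-v=\frac{1-c^2}{v}.
$$

Then $\mu^2+\gamma^2=1$, the number $v$ is bounded away from $0$ and $\infty$, and $|\delta|\asymp|c-1|$. At $c=1$ we have $(\mu,\gamma)=(\mu_0,\gamma_0)$. Let

$$Z=(X-l)/v,\qquad U=(L-R)/v,\qquad \bar U=(L+R)/v.$$

The *reference model* is the case $b=a=0$. In it,

$$Z=Z_0+\beta+U,\qquad X=X_0+\mu\beta+\gamma N+vU,\tag{2}$$

where $\beta=(W-cB)/v$ and $N$ are independent standard Brownian motions. So $Z$ is a reflected Brownian motion in $[0,w/v]$. From any starting point and for $t\le1$,

$$
Z_t\text{ has density at most }Ct^{-1/2},\qquad \tfrac{d}{dt}E\bar U_t\le Ct^{-1/2},\qquad E\bar U_t^{\,r}\le C_rt^{r/2}.\tag{3}
$$

We also use Kac's inequality: a nonnegative additive functional with mean at most $C$ from every starting point has second moment at most $2C^2$.

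Let $t$ be a stopping time and let $u$ be bounded. Girsanov's theorem gives a measure $\mathbb P^0$, equal to $\mathbb P$ on $\mathcal F_t$, under which (1) is the reference model on $[t,t+u]$. The density and its inverse have bounded conditional moments of all orders. Hence, conditionally on $\mathcal F_t$, for $\mathcal F_{t+u}$-measurable variables $\Xi\ge0$ and events $E$,

$$
\begin{gathered}
\mathbb E\Xi\le C(\mathbb E^0\Xi)^{1/2}(\mathbb E^0\Xi^2)^{1/4},\qquad
\mathbb E^0\Xi\le C(\mathbb E\Xi)^{1/2}(\mathbb E^0\Xi^2)^{1/4},\\
|\mathbb P(E)-\mathbb P^0(E)|\le C\sqrt u .
\end{gathered}\tag{4}
$$

We need two published estimates. Consider a planar Brownian motion with unit variances and correlation $r$, started inside the positive quadrant, and put $d(r)=1-\pi/(2\arccos(-r))$.

* **(W1)** It stays in the quadrant at times $1,\dots,k$ with probability $O((k+1)^{d(r)-1})$ [4, Theorem 1 and Example 2].
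* **(W2)** It stays there throughout $[0,k]$ with probability $\asymp(k+1)^{d(r)-1}$. This is uniform for $r$ in a compact subset of $(0,1)$ and starting points in a compact subset of the open quadrant, by the explicit exit law in [12, 17].

For $g\in\mathbb R$, let $\mathbb Q^g_z$ be the law of $(Z,U,Y)$, where $Z$ is as in (2) with $Z_0=z$ and

$$Y=\mu\beta+\gamma N+gU.$$

The reference model corresponds to $g=v$. We now prove five lemmas.

**Lemma 5.** *For each $u>0$, the map $(Z,U,Y)\mapsto(Z_{u-t},\,U_u-U_{u-t},\,Y_{u-t}-Y_u)_{t\le u}$ sends $\int\mathbb Q^v_z\,dz$ to $\int\mathbb Q^\delta_z\,dz$.*

**Proof of Lemma 5.** Denote reversed processes by a hat. Reflected Brownian motion is reversible with respect to Lebesgue measure. Its regulator is a difference of boundary local times, so $\hat U$ is the regulator of $\hat Z$. Thus $\hat\beta:=\hat Z-\hat Z_0-\hat U$ is a Brownian motion. Since $Y=\mu(Z-Z_0)+(v-\mu)U+\gamma N$,

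$$\hat Y=\mu(\hat Z-\hat Z_0)-(v-\mu)\hat U+\gamma\hat N=\mu\hat\beta+\gamma\hat N+\delta\hat U.\qquad\square$$

**Lemma 6.** *Under conditions i and ii, there are constants $p_0>0$ and $C_1\ge1$ such that the following hold for large $\lambda$.*

*a. If $y$ is a standard Gaussian random walk, the test fires with probability at most $C(\log\lambda)^{-1/2}$.*

*b. If $w=\infty$ and $y_j=Y_{m-j}-Y_m$, then*

$$\int_0^{C_1\sqrt m}\mathbb Q_z^v\big(\text{the test fires},\ Z_m\le C_1\sqrt m\big)\,dz\ge p_0\sqrt m .$$

**Proof of Lemma 6.** Condition ii gives $m\ge\lambda\min(1,|c-1|)^{-1/\kappa}\ge\lambda$.

a. We have $EQ_\ell=0$ and $\operatorname{Cov}(Q_\ell,Q_{\ell'})=2m\min(\ell,\ell')$. Hence $EQ^2\le CmJ$.

Next, write $\psi_k^2$ using two independent copies of $G$ and reverse time from $k$. This shows that $E\psi_k^2$ is the probability in (W1), with starting point $(2,2)$ and $r=\mu_0^2$. Since $d(\mu_0^2)=2\kappa$, we get $ES^2=EV\le Cm^{2\kappa}$. Markov's inequality proves part a.

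b. Let $\epsilon_0>0$ be a small constant, fixed in Case 2.

*Case 1: $|c-1|\ge\epsilon_0$.* Since $Q$ is invariant under reversal, we may compute it from $Y$. Let $f(z)=E_zY_1^2-1$ and $\beta^*=-\min_{[0,1]}\beta$. Then $U_1=(\beta^*-z)^+$ and

$$f(z)=v^2EU_1^2+2v\mu E[\beta_1U_1],\qquad |f(z)|\le Ce^{-z}.$$

Given $2\beta^*+\beta_1=r$, the variable $\beta^*$ is uniform on $[0,r]$. This gives $E[\beta_1\beta^{*2}]=-\frac23E\beta^{*3}$, so

$$\int_0^\infty f=\frac{v^2}{3}E\beta^{*3}+v\mu E[\beta_1\beta^{*2}]=\frac{c^2-1}{3}\,E\beta^{*3}.$$

The transition density of $Z$ satisfies $|p_t(z,z')-p_t(z,0)|\le Cz'^2t^{-3/2}$. By the Markov property and scaling,

$$
E_z[\ell^{-1/2}Q_\ell]=\sqrt\ell\sum_{i<m/\ell}E_zf(Z_{i\ell}/\sqrt\ell)
=\Big(\int_0^\infty f\Big)\,\ell\sum_{1\le i<m/\ell}p_{i\ell}(z,0)+O(\sqrt\ell).
$$

For $z\le\sqrt m$ we have $\ell\sum_i p_{i\ell}(z,0)\ge\sqrt m/C$, while $\sqrt\ell\le m^{1/4}$. Therefore $|E_zQ|\ge J\sqrt m/C$ for large $m$.

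Also, $Q_\ell/\ell-\sum_if(Z_{i\ell}/\sqrt\ell)$ is a sum of $m/\ell$ martingale differences with bounded variances. The sum $\sum_i|f|(Z_{i\ell}/\sqrt\ell)$ has mean at most $C\sqrt{m/\ell}$ from every starting point. Kac's inequality gives $\|\ell^{-1/2}Q_\ell\|_2\le C\sqrt m$, and so $\|Q\|_2\le CJ\sqrt m$.

By the Paley–Zygmund inequality, the test fires with probability bounded below, uniformly in $z\le\sqrt m$. Taking $C_1$ large proves the claim.

*Case 2: $|c-1|<\epsilon_0$.* By Lemma 5, it suffices to bound below the probability that the test fires on $y=Y$ under $\mathbb Q^\delta_z$, uniformly in $z\le\sqrt m$. We can then again take $C_1$ large. Put

$$\Gamma=\mu_0(\mu\beta+\gamma N)+\gamma_0G-\mu_0|\delta|\beta,$$

$$E_k=\{\beta_t-\beta_k\ge-1\text{ and }\Gamma_t-\Gamma_k\ge-1\text{ for all }t\in[0,k]\}\cap\{\beta_k\le-z\}.$$

On $E_k$, Skorokhod's formula gives $Z_k\le1$. For $j\le k$ it follows that $0\le U_k-U_j\le1+\beta_j-\beta_k$. Consequently,

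$$\mu_0(Y_j-Y_k)+\gamma_0(G_j-G_k)\ge\Gamma_j-\Gamma_k-\mu_0|\delta|\ge-2 .$$

Thus $\psi_k(Y)\ge P(E_k\mid\beta,N)$. If $E_k$ holds and $\beta_{k+1}-\beta_k\le-2$, then $U_{k+1}-U_k\ge1$. Hence

$$
D:=\sum_{k<m}\psi_k(Y)(U_{k+1}-U_k)\ \ge\ E[\Theta\mid\beta,N],\qquad
\Theta=\sum_{m/2\le k<m}1_{E_k}1_{\{\beta_{k+1}-\beta_k\le-2\}} .
$$

The pair $(\beta,\Gamma)$ has variances $1$ and $1+O(|\delta|)$, and correlation $\mu_0^2+O(|\delta|)>0$. Let $u_k$ be the probability of the first event in the definition of $E_k$. By (W2), $u_k\asymp(k+1)^{d-1}$ with $d=2\kappa+O(|\delta|)$. Choose $\epsilon_0$ so small that $d\ge3\kappa/2$.

After reversal from time $k$, both events in $E_k$ are increasing events of a Gaussian family with nonnegative covariances. Such events are positively correlated [15]. So $P(E_k)\ge u_k/C$ for $k\ge m/2$. Independence of increments gives $P(E_j\cap E_k)\le u_ju_{k-j}$ for $j\le k$. Therefore

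$$E\Theta\ge m^d/C,\qquad E\Theta^2\le Cm^{2d}.$$

The Paley–Zygmund inequality, applied to $E[\Theta\mid\beta,N]$, gives $P(D\ge m^d/C)\ge p_1$ for a constant $p_1>0$. On this event,

$$
\frac{|\delta|D}{m^\kappa}\ge\frac{|c-1|\,m^{d-\kappa}}{C}\ge\frac{\lambda^{\kappa/2}\,|c-1|^{(2\kappa-d)/\kappa}}{C}\ge\frac{\lambda^{\kappa/2}}{C}>2\log\lambda .
$$

The third inequality holds because $2\kappa-d=O(|c-1|)$.

Finally, $S-\delta D$ is a martingale with predictable bracket $V$. Stopping it just before the bracket exceeds $m^{2\kappa}\log\lambda$ gives

$$P\big(V\le m^{2\kappa}\log\lambda,\ |S-\delta D|>m^\kappa\log\lambda\big)\le1/\log\lambda .$$

So the test fires with probability at least $p_1-1/\log\lambda$. $\square$

Put $\varepsilon=M\tau$, so that $\varepsilon\sim1/\lambda$. Let $H'_t$ be the indicator that a contact occurs in $[t-2\varepsilon,t]$.

**Lemma 7.** *Under conditions i and ii, for large $\lambda$ and all $t$ and $T$,*

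$$\mathbb E(H_t-H_t')^+\le\bar\Delta^2,\qquad \mathbb E\int_0^T(1-H_t)\,d\bar U_t\le(T+1)\,\bar\Delta^{1/2-o(1)} .$$

**Proof of Lemma 7.** By Lemma 6a and (4), the conditional probability that a window fires and contains no contact is at most $C(\log\lambda)^{-1/2}+C\sqrt s\le(\log\lambda)^{-1/3}$. So the probability that a block raises an alarm and contains no contact is at most $(\log\lambda)^{-q/3}\le\bar\Delta^3$. If $H_t>H'_t$, this has happened in one of $M\le1/\bar\Delta$ blocks. The first bound follows.

Let $\operatorname{dist}_t$ be the distance from $Z_t$ to $\{0,w/v\}$. Suppose $\operatorname{dist}_t\le C_1\sqrt s$ at the start of a pair of windows. We claim that, with conditional probability at least a constant $p>0$, the second window fires and $\operatorname{dist}_{t+2s}\le C_1\sqrt s$.

In the one-sided reference model, $Z_{t+s}$ has density at least $1/(C\sqrt s)$ on $[0,C_1\sqrt s]$, so the claim follows from Lemma 6b by scaling. The upper barrier is treated by changing signs, which does not affect the test. The drifts and the more distant barrier change the probability by $o(1)$, because $s\to0$. This proves the claim.

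Let $\mathcal A_i$ be the event of an alarm in $I_i$. Iterating the claim gives

$$\mathbb P(\mathcal A_i\mid\mathcal F_{i\tau})\ge p^q\quad\text{on }\{\operatorname{dist}_{i\tau}\le\sqrt s\}.$$

Now condition at the first contact in $I_i$, if there is one. By (3) and (4), the increase of $\bar U$ over $I_i$ has conditional mean at most $C\sqrt\tau$. The conditional probability of $\operatorname{dist}_{(i+1)\tau}\le\sqrt s$ is at least $C^{-1}\sqrt{s/\tau}-C\sqrt\tau\ge1/(C\sqrt q)$. Therefore

$$\mathbb E[\bar U_{(i+1)\tau}-\bar U_{i\tau}\mid\mathcal F_{i\tau}]\le C\sqrt{q\tau}\,p^{-q}\,\mathbb P(\mathcal A_{i+1}\mid\mathcal F_{i\tau}).$$

Multiply by the $\mathcal F_{i\tau}$-measurable variable $1-H_{i\tau}$ and sum over $i$. An alarm in $I_{i+1}$ censors the next $M$ blocks. So among any $M$ consecutive indices, at most two satisfy $(1-H_{i\tau})1_{\mathcal A_{i+1}}=1$. The expected sum is thus at most $C(T/\varepsilon+1)\sqrt{q\tau}\,p^{-q}$. Since $q=o(\lambda)$ and $\tau=\bar\Delta^{1-o(1)}$, the second bound follows. $\square$

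In the reference model, (3) gives, from any starting point,

$$\mathbb P^0(H'_t=1)\le C\min(1,\sqrt{\varepsilon/t}),\qquad t\le1.\tag{5}$$

**Lemma 8.** *Assume conditions i–v. Let $f$ be bounded, measurable and supported in $[-2,2]$, and put $f_h=h^{-1}f((\cdot-x)/h)$. Then, in probability,*

$$\frac1T\int_0^Tf_h(X_t)\,dt\to\nu(x)\int f,\qquad \frac1T\int_0^T|f_h(X_t)|H_t\,dt\to0 .$$

**Proof of Lemma 8.** Suppose first that $\inf c_n>0$. In the reference model, conditionally on the path of $Z$, the variable $X_t$ is Gaussian with density at most $Ct^{-1/2}$.

Fix $r\in(h,1)$ and put $g=(\int f)K_r(\cdot-x)$. Let $\Psi'=2\int_{-\infty}^{\cdot}(f_h-g)$. This function is bounded uniformly in $h$ and $r$, and it vanishes outside $[x-2r,x+2r]$. The Itô–Tanaka formula for $\Psi(X)$ gives

$$\mathbb E\Big|\int_0^T(f_h-g)(X_t)\,dt\Big|\le C\sqrt T+C\,\mathbb E\int_0^T1_{\{|X_t-x|\le2r\}}(dt+d\bar U_t).$$

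On a unit interval, the last integral has bounded second moment in the reference model. By (3), its mean there is at most $C\int_0^1\min(1,rt^{-1/2})t^{-1/2}dt\le C\sqrt r$. Applying (4) on each unit interval gives

$$\mathbb E\Big|\frac1T\int_0^T(f_h-g)(X_t)\,dt\Big|\le C(T^{-1/2}+r^{1/4}).\tag{6}$$

Apply condition iv to $g$ and then let $r\to0$. This proves the first limit.

For the second limit, Lemma 7 allows us to replace $H$ by $H'$, because $\bar\Delta^2/h\to0$. The variable $\Xi=\int_0^1|f_h(X_t)|H_t'\,dt$ satisfies $\mathbb E^0\Xi^2\le C$ by Kac's inequality. By (5),

$$\mathbb E^0\Xi\le C\int_0^1t^{-1/2}\min(1,\sqrt{\varepsilon/t})\,dt\to0,$$

uniformly in the starting point. We conclude by applying (4) on each unit interval.

If $c=0$, then $X=l_0+Z$ still has density at most $Ct^{-1/2}$ in the reference model. The $d\bar U$ integral vanishes for small $r$, so (6) holds. Apart from the contribution $O(\sqrt\varepsilon)$ of $[0,2\varepsilon]$ to its mean, $\Xi$ vanishes unless $X$ travels a fixed distance within time $2\varepsilon$. That event has probability $o(1)$, so again $\mathbb E^0\Xi\to0$. $\square$

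The last lemma is the core of the lower bound. We use unit time steps and assume $\gamma>0$. Under $\mathbb Q^0_z$, the process $Y$ is a Brownian motion, and we may write

$$\beta=\mu Y+\gamma G,\qquad N=\gamma Y-\mu G,$$

with $G$ a Brownian motion independent of $Y$. Define

$$\Lambda_k=\exp\sum_{j<k}\Big[\frac\delta\gamma(U_{j+1}-U_j)(N_{j+1}-N_j)-\frac{\delta^2}{2\gamma^2}(U_{j+1}-U_j)^2\Big].$$

Conditioning on $Z$ shows that under $\Lambda_n\cdot\mathbb Q_z^0$, the pair $(Z,(Y_k)_{k\le n})$ has its $\mathbb Q_z^\delta$ law. Let $(Z^i,U^i,\Lambda^i)$, $i=1,2$, be two *replicas*. They start from $z_1$ and $z_2$, and they are built from the same $Y$ and independent $G^1,G^2$.

**Lemma 9.** *Let $w=\infty$ and let $|\delta|n^\kappa$ be bounded. Then, for large $n$,*

$$\sup_{z_1,z_2\ge0}\ \max_{k\le n}E[\Lambda^1_k\Lambda^2_k]\le C.$$

**Proof of Lemma 9.** Put $\vartheta=\arccos(-\mu^2)$ and $\alpha=2-\pi/\vartheta$. Then $\alpha=4\kappa+O(|\delta|)$, so $\delta^2n^{\alpha/2}$ is bounded. Given $\epsilon_1\in(0,1)$, we can therefore take $\bar n$ to be a fixed fraction of $n$ such that

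$$\delta^2\bar n^{\alpha/2}\le\epsilon_1 .$$

The constants below do not depend on $\epsilon_1$. We construct a function $F$ on the quadrant with $1\le F\le3$ and

$$E[\Lambda_1^1\Lambda_1^2F(Z_1^1,Z^2_1)]\le F(z_1,z_2)+C/\bar n.\tag{7}$$

The Markov property then gives $E[\Lambda_k^1\Lambda_k^2]\le3e^{Ck/\bar n}$, which proves the lemma.

*The function $F$.* The process

$$\zeta=(Z^1e^{i\vartheta/2}+Z^2e^{-i\vartheta/2})/\sin\vartheta$$

lives in the wedge $|\arg\zeta|\le\vartheta/2$. Since $\beta^1$ and $\beta^2$ have correlation $\mu^2=-\cos\vartheta$, the martingale part of $\zeta$ is a standard planar Brownian motion. On the side $\arg\zeta=\pm\vartheta/2$, the process is pushed in the direction $e^{\mp i\vartheta/2}$. Put

$$\alpha'=\alpha+1/\log\bar n,\qquad r=|1+\zeta|,\qquad \Phi(\zeta)=\bar n^{-\alpha'/2}\operatorname{Re}(1+\zeta)^{\alpha'}.$$

Here $\alpha'\to4\kappa\in(0,1)$. The function $\Phi$ is harmonic, $\Phi\asymp(r/\sqrt{\bar n})^{\alpha'}$, and $|\nabla\Phi|=\alpha'\bar n^{-\alpha'/2}r^{\alpha'-1}$.

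On the upper side, write $\phi=\arg(1+\zeta)$, so that $\sin(\vartheta/2-\phi)=\sin(\vartheta/2)/r$. Using $(2-\alpha)\vartheta=\pi$, the derivative of $\Phi$ in the direction of the push is

$$
\begin{aligned}
|\nabla\Phi|\cos\Big(\frac\vartheta2+(1-\alpha')\phi\Big)
&=|\nabla\Phi|\sin\Big(\frac{\vartheta}{2\log\bar n}+(1-\alpha')\big(\tfrac\vartheta2-\phi\big)\Big)\\
&\ge\frac{|\nabla\Phi|}{C}\Big(\frac1{\log\bar n}+\frac1r\Big).
\end{aligned}\tag{8}
$$

The lower side is symmetric.

Take $F=\chi(\Phi)$, where $\chi$ is a fixed $C^2$ function with $\chi(0)=3$, $-1\le\chi'\le0$, $\chi'=-1$ on $[0,1]$, and $\chi'=0$ on $[2,\infty)$. Where $\Phi\ge1$ we have $|\nabla\Phi|\le C/\sqrt{\bar n}$. So the Laplacian of $F$ is $O(1/\bar n)$.

The weight $g=|\nabla F|+1/\bar n$ satisfies

$$g(\zeta')\le C(1+|\zeta-\zeta'|)^2g(\zeta).\tag{9}$$

Indeed, $|\nabla\Phi(\zeta')|\le(1+|\zeta-\zeta'|)|\nabla\Phi(\zeta)|$, which proves (9) when $\Phi(\zeta)\le1$. When $\Phi(\zeta)>1$, use in addition that $|\nabla\Phi(\zeta)|\le C/\sqrt{\bar n}$ and that $\chi'(\Phi)$ is $C/\sqrt{\bar n}$-Lipschitz.

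*The gain in one step.* From now on $g$ and $r$ denote values at the starting point $\zeta_0$. Put

$$\Pi=e^{-\min(z_1,z_2)^2/2},\qquad \mathcal D=1+\sup_{t\le1}|\zeta_t-\zeta_0| .$$

All moments of $\mathcal D$ are bounded. Fix a small $\eta>0$, depending only on $\rho$. Itô's formula, (8) and (9) give

$$EF(\zeta_1)\le F(\zeta_0)+\frac C{\bar n}-\frac gC\Big(\frac1{\log\bar n}+\frac1r\Big)E\big[(U^1_1+U_1^2)\mathcal D^{-3}\big].$$

By Hölder's inequality, the last expectation is at least $C_p^{-1}P(U^1_1+U^2_1\ge1)^p$ for any $p>1$. Also $P(U_1^i\ge1)=P(|\beta_1|\ge z_i+1)$. Hence

$$EF(\zeta_1)\le F(\zeta_0)+\frac C{\bar n}-\frac{g\,\Pi^{1+\eta}}{C}\Big(\frac1{\log\bar n}+\frac1r\Big).\tag{10}$$

*The loss in one step.* Since $E\Lambda_1^i=1$, we have $E[(\Lambda_1^1\Lambda_1^2-1)F(\zeta_1)]=e_1+e_2$, where

$$e_1=\sum_{i=1,2}E\big[(\Lambda^i_1-1)(F(\zeta_1)-F(\zeta_0))\big],\qquad e_2=E\big[(\Lambda^1_1-1)(\Lambda_1^2-1)F(\zeta_1)\big].$$

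The variable $\Lambda_1^i-1$ vanishes outside $\{U_1^i>0\}$, an event of probability at most $\Pi$. For each fixed $p$, its $L^p$ norm is $O(|\delta|)$ as $\delta\to0$. By (9), $|F(\zeta_1)-F(\zeta_0)|\le Cg\mathcal D^3$. So Hölder's inequality gives

$$|e_1|\le C|\delta|\,g\,\Pi^{1-\eta}.$$

If $\Pi\le\bar n^{-2}$, this is $O(1/\bar n)$. Otherwise it is at most $C\bar n^{-\alpha/4+4\eta}g\,\Pi^{1+\eta}$. For $\eta<\kappa/8$ and large $n$, this is absorbed by the term with $1/\log\bar n$ in (10).

If both $U_1^1$ and $U^2_1$ are positive, then $\sup_{t,t'\le1}(-\beta^1_t-\beta^2_{t'})\ge z_1+z_2$. This Gaussian field has variance at most $2+2\mu^2$. The Borell–TIS and Hölder inequalities give

$$|e_2|\le C\delta^2\exp\Big(-\frac{(1-\eta)(z_1+z_2)^2}{4+4\mu^2}\Big)\le C\delta^2\,\Pi^{1+\eta}r^{-3}.$$

The second inequality holds for small $\eta$, because $\Pi\ge e^{-(z_1+z_2)^2/8}$, $r\le C(1+z_1+z_2)$, and $4+4\mu^2\to4+4\mu_0^2<8$.

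By (9), $g\ge g(0)/(Cr^2)\ge\bar n^{-\alpha/2}/(Cr^2)$. Therefore $|e_2|\le C\epsilon_1g\,\Pi^{1+\eta}/r$. For small $\epsilon_1$ this is absorbed by the term with $1/r$ in (10). This proves (7). $\square$

**Proof of Theorem 1.** a. At grid times,

$$\hat A_t-A_t=\int_0^tH_u\big(b(X_u)\,du+dW_u\big)-\int_0^t(1-H_u)\,dA_u .$$

By (4), (5) and Lemma 7, $\mathbb E\int_0^TH_t\,dt\le C\varepsilon^{1/4}$. By Doob's inequality, the expected maximum of the first integral is $O(\varepsilon^{1/8})$. By Lemma 7, that of the second is at most $\bar\Delta^{1/2-o(1)}$. Finally, $n^\kappa|c_n-1|\to\infty$ is equivalent to $\Delta_*\to0$, and we may then take $\bar\Delta=\Delta_*$.

b. We work along the subsequence, so $c_n\to1$ and $|\delta|n^\kappa$ is bounded. By (4), it suffices to treat the reference model. Let $\mathbb W$ be the law of the sample of $X_0+W$.

*Contiguity.* Let $E_n$ be events of the sample with $\mathbb W(E_n)\to0$. Their time reversals $\hat E_n$ have the same Wiener probability. Since $Z_0$ has a bounded density, Lemma 5 gives, for every $z_*$,

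$$\mathbb P^0(E_n)\le\mathbb P^0(Z_T>z_*)+Cz_*\sup_z\mathbb Q^\delta_z(\hat E_n).$$

As $Z_T$ is tight, it suffices to show that the supremum tends to zero.

Split the grid into $k_0$ consecutive stretches of nearly equal length. Let $\mathcal G$ be the event that, on each stretch, $Z$ touches no barrier except the one nearest to it at the start of the stretch. Uniformly in $z$ and in large $n$, $\mathbb Q_z^\delta(\mathcal G^c)\to0$ as $k_0\to\infty$. After rescaling to unit steps, the Cauchy–Schwarz inequality gives

$$\mathbb Q^\delta_z(\hat E_n\cap\mathcal G)^2\le\mathbb W(E_n)\,E\big[E[\Lambda_n1_{\mathcal G}\mid Y]^2\big]=\mathbb W(E_n)\,E\big[\Lambda^1_n1_{\mathcal G^1}\Lambda_n^21_{\mathcal G^2}\big].$$

By the Markov property, the last expectation is at most a product over the stretches of the factors

$$\sup_{z_1,z_2}E\big[E_{z_1}[\Lambda1_{\mathcal G}\mid Y]\,E_{z_2}[\Lambda1_{\mathcal G}\mid Y]\big],$$

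where $\Lambda$ and $\mathcal G$ now refer to one stretch. By Cauchy–Schwarz again, we may restrict the supremum to $z_1=z_2$. On $\mathcal G^1\cap\mathcal G^2$, both replicas then coincide with one-sided processes reflected at the same barrier. Lemma 9 bounds each factor by $C$, after a change of sign for the upper barrier. Hence

$$\mathbb Q_z^\delta(\hat E_n)\le\mathbb Q_z^\delta(\mathcal G^c)+C^{k_0}\,\mathbb W(E_n)^{1/2}.$$

Letting $n\to\infty$ and then $k_0\to\infty$ proves contiguity.

*Impossibility.* Suppose $\tilde A_n-A_T\to0$ in probability. Fix $\eta>0$ and put $E_n=\{|\tilde A_n|>\eta\}$. If there is no contact in $[0,T]$, then $A_T=0$ and $X=X_0+W$. Therefore

$$E\big[1_{E_n}(X_0+W)\,\varphi_n(W)\big]\to0,$$

where

$$\varphi_n(W)=P\big(0<X_0-l_0+W_t-c_nB_t<w\ \text{ for all }t\le T\ \big|\ W\big).$$

Given $W$, the process $B$ has full support among continuous paths starting at $0$, because $|\rho|<1$. Since $c_n\to1$, Fatou's lemma gives $\liminf_n\varphi_n(W)>0$ almost surely. Thus $\mathbb W(E_n)\to0$, and contiguity gives $\mathbb P^0(E_n)\to0$.

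It follows that $A_T\to0$ in probability. However, by continuity of the Skorokhod map, $A_T$ converges in law to the net regulator of the reference model with $c=1$, which is not almost surely zero. This is a contradiction. $\square$

**Proof of Theorem 2.** Let $\omega$ be the largest oscillation of $X$ over a sampling interval. By (3) and (4), $\mathbb E\omega^r\le C_rn\Delta^{r/2}$ for all $r\geq1$. Condition v gives $n\le\Delta^{-2}$ for large $n$, and $\Delta^{1-\eta_0}=o(h/T)=o(h^2)$. Hence $\omega/h\to0$ in probability.

Put $\bar K_t=K_h(X_{t_k}-x)$ for $t\in[t_k,t_{k+1})$. On $\{\omega\le h\}$,

$$|\bar K_t-K_h(X_t-x)|+h\,|\bar K_t^2-K_h(X_t-x)^2|\le C\,\frac{\omega}{h^2}\,1_{\{|X_t-x|\le2h\}}.$$

Lemma 8, with $f=K$, $f=K^2$ and $f=1_{[-2,2]}$, now gives

$$F_n:=\frac1T\int_0^T(1-H_t)\bar K_t\,dt\to\nu(x),\qquad \frac hT\int_0^T(1-H_t)\bar K_t^2\,dt\to\nu(x)\int K^2\tag{11}$$

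in probability. Moreover,

$$\sqrt{Th}\,\big(\hat b_n(x)-b(x)\big)F_n=\sqrt{\frac hT}\int_0^T(1-H_t)\bar K_t\Big[\big(b(X_t)-b(x)\big)dt+dA_t+dW_t\Big].$$

The $dt$ term is at most $C\sqrt{Th}\,(h+\omega)F_n$ in absolute value, which tends to zero in probability. By Lemma 7, the $dA$ term has mean absolute value at most $C(Th^{-1}\bar\Delta^{1-o(1)})^{1/2}\to0$.

The $dW$ term is a continuous martingale, because $H$ and $\bar K$ are adapted. Its bracket converges by (11). The martingale central limit theorem and Slutsky's lemma give the result.

For the estimator that observes the regulators, the same argument applies with $H=0$ and without the $dA$ term. $\square$

**Proof of Corollary 3.** Let $c\ne1$, and use the estimator of Remark 1 with $\Delta=\exp(-2^j)$, $j\to\infty$. The proof of Theorem 1a does not require $T/\Delta$ to be an integer, and it gives an expected error $O(2^{-j/8})$. By the Borel–Cantelli lemma and the continuity of $A$, these estimators converge to $A$ almost surely, uniformly on compact sets. The pair $(L,R)$ is the Jordan decomposition of $A$.

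Let $c=1$. If $A_T$ were a function of the path, its conditional expectations given the dyadic samples would converge to it. This contradicts Theorem 1b. $\square$

**Proof of Proposition 4.** Here $v=2\mu$, and $Z_t=Z_0+\beta_t+kt/v+U_t$ is a stationary reflected Brownian motion with drift. It is therefore reversible. The process $Y_t=X_t-X_0-\int_0^tb_0(X_u)\,du$ equals

$$W_t+kt+vU_t=\mu(Z_t-Z_0)+\mu(kt/v+U_t)+\gamma N_t .$$

Its reversal on any finite interval is

$$\mu\big(\hat Z_t-\hat Z_0-kt/v-\hat U_t\big)+\gamma\hat N_t,$$

which is a standard Brownian motion. So $Y$ is a standard Brownian motion, independent of $X_0$. The process $X$ is the unique pathwise solution of $X_t=X_0+\int_0^tb_0(X_u)\,du+Y_t$. $\square$

## 4. Several Examples

**Example 1 (fixed barriers).** Let $c=0$ and $w<\infty$, with $l_0$ nonrandom. At interior points, condition iv holds with $\nu(x)\propto\exp\{2\sigma^{-2}\int_{l_0}^xb\}$. Theorem 2 gives the normal limit under the sampling condition of [9], with unknown barriers and unobserved regulators.

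**Example 2 (an undisclosed target zone).** Fix $c>0$ with $c\ne\sigma$, let $w<\infty$, and take $a_t=-\tanh l_t$. We check condition iv.

The pair $(l,Z)$ is a Feller process on a strip. By (2) and Girsanov's theorem, its transition laws are equivalent to Lebesgue measure. It has an invariant law because $l$ is positive recurrent, so it is ergodic by Doob's theorem. Bound (6) is uniform in $x$, so the stationary law of $X$ has a continuous density. This density is positive, by the second inequality in (4) applied to $\Xi=\int_0^1K_h(X_t-x)\,dt$.

Theorem 2 therefore applies at every $x$, for every bounded Lipschitz drift.

**Example 3 (a Brownian queue).** Let $w=\infty$ and $\rho=0$. Interpret $-l$ as cumulative arrivals, $-X$ as cumulative departures, and $L$ as unused service. The arrival and service volatilities are $c$ and $\sigma$. Suppose the initial queue length has a bounded density. By Theorem 1, $n$ readings of the departure process on a fixed interval determine the unused service consistently if and only if

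$$n^{1/8}\,|c_n-\sigma|\to\infty .$$

This is a quantitative converse to Burke's theorem.

For correlated noises the exponent varies continuously with $\rho$:

| $\rho$ | $\to-1$ | $1-\sqrt3$ | $1-\sqrt2$ | $0$ | $\to1$ |
|---|---|---|---|---|---|
| $\kappa$ | $\to1/4$ | $1/5$ | $1/6$ | $1/8$ | $\to0$ |

## 5. Conclusion

In model (1), with an initial band position that has a bounded density, the net regulator can be recovered on a fixed time interval exactly when $n^\kappa|c_n-\sigma|\to\infty$. Under ergodicity, and with the sampling condition of [9] imposed on the effective step, the censored N-W estimator has the same limit law as the estimator that observes the regulators. At $c=\sigma$ the drift is not identifiable.

The tuning of the tests is asymptotic, and we make no claim about small samples. For the drift, our condition is sufficient, but we have not shown it to be necessary when $c_n\to\sigma$ and $T\to\infty$ together. The exact boundary in that regime, and the extension to variable volatilities, remain open.
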